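\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{On the arrival processes for which multiclass processor sharing
and random order scheduling are equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a server whose customers belong to several classes and have
exponential service requirements with a common rate $\mu$. A rule that assigns
probabilities to customers according to their classes and ages can be run as a
processor sharing policy or as a random order policy. For Poisson arrivals and
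a family of rules that includes discriminatory and generalized processor
sharing, Avrachenkov and Bodas showed that the waiting time tail in the second
system is proportional to the sojourn time tail in the first. They asked
whether this remains true for renewal arrivals. We determine all stable
stationary arrival processes without batches for which the equivalence holds
for every rule. The condition is that, for some $\sigma\in(0,1)$, the
conditional mean of $e^{-\mu(1-\sigma)\tau}$, given all the arrivals that
follow the interarrival time $\tau$, equals $\sigma$. A renewal process
carrying an independent stationary ergodic sequence of classes satisfies it,
which answers the question. If instead two or more classes arrive in
independent streams, it holds only when all the streams are Poisson. For such
streams that are phase-type renewal and not all Poisson, the equivalence with
a common constant fails for each single rule of the Avrachenkov--Bodas family,
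at all $\mu$ outside a discrete set.
\end{abstract}

\section{Introduction}

Consider a server that has to divide its effort among several classes of
customers, where Class~$i$ has weight $p_i$. Discriminatory processor sharing
(DPS) serves all customers at once, at rates proportional to their weights.
Generalized processor sharing (GPS) does the same with only the oldest
customer of each class. Each of these policies has a random order counterpart,
which serves one customer at a time and uses the same proportions as
probabilities for selecting the next one. Following \cite{AB}, we call the
counterparts discriminatory random order service (DROS) and weighted fair
queueing (WFQ).

With exponential service, the sojourn time $S$ under sharing is closely
related to the waiting time $W$ under random order. For a single class, Cohen
\cite{Cohen} observed that $\PP(W>t)$ is a constant multiple of $\PP(S>t)$.
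Borst, Boxma, Morrison and N\'u\~nez-Queija \cite{Borst} proved this by
coupling for a single class with renewal arrivals, and extended it to finite
buffers and to nodes of product-form networks. Zhen, van Leeuwaarden and
Knessl \cite{Zhen} treated the $M/M/1$ queue with balking. The closest work to
ours is that of Avrachenkov and Bodas \cite{AB}. They introduced the families
MPS (multiclass processor sharing) and MROS (multiclass random order service),
which contain the four policies above. For independent Poisson streams they
proved that $\PP(W>t)=\rho\,\PP(S>t)$ in every class, where $\rho$ is the
load. They left renewal arrivals as an open question.

That question has two readings, which coincide in the Poisson case. Either the
total stream is a renewal process, or each class has its own independent
renewal stream. We shall see that the answers are opposite.

Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient
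condition on a stationary input for the equivalence to hold under all policies
based on classes and ages. It gives a positive answer under the first reading,
even when successive classes are dependent (Corollary~\ref{cor:renewal}), and
it also covers some inputs that are not renewal. For two or more independent
streams, the condition forces all the streams to be Poisson
(Theorem~\ref{thm:streams}). The negative answer under the second reading does
not depend on having a large set of policies. Under a regularity condition met
by phase-type laws, Theorem~\ref{thm:fixed} obtains it for each fixed MPS
policy, outside a discrete set of service rates.

\medskip
\textit{Organization:} Section~\ref{sec:policies} defines the policies and
constructs the two systems. Section~\ref{sec:main} proves the characterization.
Section~\ref{sec:streams} treats independent streams, and shows for renewal
arrivals that the assumption on the service requirements is needed.

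\medskip
\textit{Notation:} There are $N$ classes. Customer $n\in\mathbb Z$ arrives at
time $T_n$, with $T_0=0$, and has class $C_n$. Put $\tau_n=T_{n+1}-T_n$ and
\[
\FF_n=\sigma(C_k,\tau_k:\ k\ge n).
\]
Thus $\FF_n$ describes the input from customer $n$ onwards. We write $\PP_i$
and $\EE_i$ for probability and expectation given $C_0=i$, and $\EE[X;A]$ for
$\EE[X\one_A]$.

\medskip
\textit{Assumptions:} The sequence $(C_n,\tau_n)$ is stationary, and
$\tau_n>0$. Almost surely, Class~$i$ has a deterministic long-run arrival rate
$\lambda_i\in(0,\infty)$ in both directions of time, as is the case for ergodic
input. Except in Proposition~\ref{prop:service}, service requirements are
exponential with rate $\mu$, and are independent of each other and of the
input. We put $\Lambda=\sum_i\lambda_i$ and $\rho=\Lambda/\mu$, and assume
$\rho<1$.

\section{Multiclass scheduling policies based on classes and ages}
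\label{sec:policies}

The \emph{age} of a customer is the time since its arrival. A \emph{policy}
$\pi$ is a measurable rule that takes the list of ages and classes of a finite
nonempty set of customers, called the \emph{pool}, and returns a probability
distribution on that set. A policy defines two systems.

In the \emph{sharing system}, the pool consists of all customers present. At
every instant each of them receives the fraction of the server given by $\pi$.
In the \emph{random order system}, the pool consists of the waiting customers.
Service is not preempted, and at a service completion the next customer is
drawn from the pool according to $\pi$. A customer who finds the server idle
starts service at once and never enters the pool. We denote by $S^\pi$ the
steady state sojourn time of customer $0$ in the first system, and by $W^\pi$
its waiting time in the second.

\begin{remark}
Fix weights $p_i>0$ and $\bar\alpha\in\{1,2,\dots,\infty\}^N$. When the pool
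holds $n_i$ customers of Class~$i$, put $\beta_i=\min(n_i,\alpha_i)$ and give
probability $p_i/\sum_jp_j\beta_j$ to each of the $\beta_i$ oldest of them.
The two systems are then MPS$(\bar\alpha)$ and MROS$(\bar\alpha)$ of
\cite{AB}. The choice $\alpha_i\equiv\infty$ gives DPS and DROS, and
$\alpha_i\equiv1$ gives GPS and WFQ. Other policies in our sense are first
come first served (FCFS), last come first served (LCFS), and static or
accumulating priorities.
\end{remark}

We use the coupling idea of \cite{Borst}. Take a Poisson process of rate $\mu$
on $\mathbb R$, independent of the input. We call its points \emph{ticks}, and
attach an independent uniform mark to each. At a tick, a nonempty pool loses
one member, chosen according to $\pi$ by means of the mark. In the random
order system, the tick also ends the current service. By lack of memory, this
gives both systems their correct laws.

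The total number of customers is the same in both systems and does not depend
on $\pi$. Let $Q_n$ be the number found by customer $n$, and let $D_n$ be the
number of ticks in $(T_n,T_{n+1})$. Then $Q_{n+1}=(Q_n+1-D_n)^+$, and the
steady state is given by Loynes' formula \cite{Loynes},
\begin{equation}\label{eq:loynes}
Q_n=\sup_{k\le n}\ \sum_{j=k}^{n-1}(1-D_j).
\end{equation}
The sums tend to $-\infty$ as $k\to-\infty$, because $\Lambda<\mu$. Hence
$Q_n$ is finite, and $Q_k=0$ at a maximizing index $k$. The steady state pools
are obtained by starting from such a customer.

Let $\GG_k$ be generated by $\FF_k$ and the marked ticks after $T_k$, timed
from $T_k$. These ticks are independent of the input and the earlier ticks.
Therefore
\begin{equation}\label{eq:indep}
\PP(Q_k=n\mid\GG_k)=\PP(Q_k=n\mid\FF_k).
\end{equation}

\section{Comparing the sojourn and waiting time distributions for stationary
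arrivals}\label{sec:main}

We say that \emph{the equivalence holds for $\pi$} if there are constants
$c_1,\dots,c_N$ such that
\begin{equation}\label{eq:equiv}
\PP_i(W^\pi>t)=c_i\,\PP_i(S^\pi>t),\qquad t\ge0,\quad i=1,\dots,N.
\end{equation}
Taking $t=0$ shows that $c_i=\PP_i(Q_0>0)$, whatever the policy.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~1, the following are equivalent.
\begin{itemize}
\item[(a)] The equivalence holds for every policy.
\item[(b)] For some $\sigma\in(0,1)$,
$\ \EE\bigl[e^{-\mu(1-\sigma)\tau_{-1}}\mid\FF_0\bigr]=\sigma$ almost surely.
\item[(c)] For some $\sigma\in(0,1)$, $\ \PP(Q_0\ge n\mid\FF_0)=\sigma^n$
almost surely for all $n\ge0$.
\end{itemize}
In that case the same $\sigma$ appears in (b) and (c), and $c_i=\sigma$ for
every class.
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem:bounds} and~\ref{lem:identify}, which are proved below.

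\emph{(b) is equivalent to (c).} Lemma~\ref{lem:bounds} with $z=\sigma$ shows
that (b) implies (c). Conversely, $Q_0\ge1$ exactly when $Q_{-1}\ge D_{-1}$.
If (c) holds, then \eqref{eq:indep} and stationarity give
\[
\sigma=\PP(Q_0\ge1\mid\FF_0)=\EE[\sigma^{D_{-1}}\mid\FF_0]
=\EE[e^{-\mu(1-\sigma)\tau_{-1}}\mid\FF_0].
\]

\emph{(c) implies (a).} Fix $\pi$, $i$ and $t$. For $k\le0$, consider an
auxiliary pool that starts at $T_k$ with customer $k$ alone, receives all
later customers, and is driven by $\pi$ and the marked ticks. Let $R_k$ be the
event that $C_0=i$, that this pool does not empty during $[T_k,0]$, and that
it contains customer $0$ at time $t$. Then $R_k\in\GG_k$.

In either system, suppose that customer $0$ enters the pool, and let $k\le0$
be the last customer who entered an empty pool. From $T_k$ until it empties,
the pool coincides with the auxiliary one. Customer $k$ enters an empty pool
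in the sharing system exactly when $Q_k=0$, and in the random order system
exactly when $Q_k=1$. So $\{S^\pi>t,C_0=i\}$ is the disjoint union of the
events $\{Q_k=0\}\cap R_k$, and $\{W^\pi>t,C_0=i\}$ is the disjoint union of
the events $\{Q_k=1\}\cap R_k$. By \eqref{eq:indep},
\begin{equation}\label{eq:repr}
\begin{aligned}
\PP(S^\pi>t,\,C_0=i)&=\sum_{k\le0}\EE\bigl[\PP(Q_k=0\mid\FF_k);R_k\bigr],\\
\PP(W^\pi>t,\,C_0=i)&=\sum_{k\le0}\EE\bigl[\PP(Q_k=1\mid\FF_k);R_k\bigr].
\end{aligned}
\end{equation}
These formulas hold for every input. Under (c), the two conditional
probabilities are $1-\sigma$ and $\sigma(1-\sigma)$. This gives
\eqref{eq:equiv} with $c_i=\sigma$.

\emph{(a) implies (c).} By Lemma~\ref{lem:identify} and stationarity,
$\PP(Q_k>0\mid\FF_k)=c_{C_k}$ for all $k$. We decompose at the ladder epochs
of $X_k=\sum_{j=k}^{-1}(1-D_j)$. For $n\ge1$ and $k<0$, let
\[
A_{k,n}=\{X_k=n,\ X_j<n\text{ for }k<j\le0\}\in\GG_k .
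\]
The summands $1-D_j$ are integers not exceeding $1$. By \eqref{eq:loynes},
$\{Q_0\ge n\}$ is therefore the disjoint union of the $A_{k,n}$, and
$Q_0=n+Q_k$ on $A_{k,n}$. Using \eqref{eq:indep}, we obtain
\begin{equation}\label{eq:ladder}
\PP(\{Q_0\ge n+1\}\cap G)=\sum_{k<0}\EE\bigl[c_{C_k};A_{k,n}\cap G\bigr],
\qquad G\in\FF_0 .
\end{equation}

We next show that the $c_i$ are equal. Under FCFS,
\[
\PP_i(W>t)=\sum_{n\ge0}e^{-\mu t}\frac{(\mu t)^n}{n!}\PP_i(Q_0\ge n+1),\qquad
\PP_i(S>t)=\sum_{n\ge0}e^{-\mu t}\frac{(\mu t)^n}{n!}\PP_i(Q_0\ge n).
\]
Thus (a) gives $\PP_i(Q_0\ge2)=c_i\PP_i(Q_0\ge1)$. By \eqref{eq:ladder}, this
reads
\[
\sum_{k<0}\EE_i\bigl[c_i-c_{C_k};A_{k,1}\bigr]=0.
\]
Put $\sigma=\max_jc_j$ and take any $i$ with $c_i=\sigma$. All the integrands
are nonnegative, and $A_{-1,1}=\{D_{-1}=0\}$ has positive probability given
the input. Hence $c_{C_0}=\sigma$ implies $c_{C_{-1}}=\sigma$ almost surely.
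By stationarity, it implies $c_{C_k}=\sigma$ for all $k<0$. Every class occurs
among these customers, so $c_j=\sigma$ for all $j$.

Now \eqref{eq:ladder} becomes
$\PP(Q_0\ge n+1\mid\FF_0)=\sigma\,\PP(Q_0\ge n\mid\FF_0)$ for $n\ge1$, and the
case $n=0$ is Lemma~\ref{lem:identify}. Finally, $\sigma>0$ because
$\PP(D_{-1}=0)>0$, and $\sigma<1$ because $Q_0$ is finite.
\end{proof}

The first lemma is a conditional version of Kingman's inductive bound
\cite{Kingman}.

\begin{lemma}\label{lem:bounds}
Let $z\in(0,1)$. If $\EE[e^{-\mu(1-z)\tau_{-1}}\mid\FF_0]\le z$ almost surely,
then $\PP(Q_0\ge n\mid\FF_0)\le z^n$ almost surely for all $n\ge0$. The same
holds with both inequalities reversed.
\end{lemma}

\begin{proof}
Let $Y$ be independent of everything else, with $\PP(Y\ge n)=z^n$. Run the
queue length recursion from the value $Q^{(l)}_{-l}=Y$. We claim that
$\PP(Q^{(l)}_k\ge n\mid\FF_k)\le z^n$ for all $k\ge-l$ and $n\ge0$. This is
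clear for $k=-l$, and also for $n=0$. Given $\FF_k$, the variable $D_k$ is
Poisson with mean $\mu\tau_k$ and independent of $Q_k^{(l)}$. If the claim
holds at $k$, then for $n\ge1$,
\[
\PP(Q^{(l)}_{k+1}\ge n\mid\FF_k)=\PP(Q^{(l)}_k\ge n-1+D_k\mid\FF_k)
\le z^{n-1}e^{-\mu(1-z)\tau_k}.
\]
Conditioning on $\FF_{k+1}\subset\FF_k$ gives the claim at $k+1$. Since
$X_{-l}\to-\infty$, we have
$Q_0^{(l)}=\max(Y+X_{-l},\max_{-l<k\le0}X_k)=Q_0$ for all large $l$. The
result follows by bounded convergence. The proof with reversed inequalities is
identical.
\end{proof}

The second lemma is the main step of the converse. Condition (a) concerns only
marginal distributions, and from these we have to recover information about
the whole future input.

\begin{lemma}\label{lem:identify}
If the equivalence holds for every policy, then
$\PP(Q_0>0\mid\FF_0)=c_{C_0}$ almost surely.
\end{lemma}

\begin{proof}
Fix $i$ and put $g=\one\{Q_0>0\}-c_i$. We must show that
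$\EE_i[g\mid\FF_0]=0$.

The \emph{view} of a pool member is the list of arrival times and classes of
itself and all younger members, with time measured from its own arrival. Views
belong to the space $\mathcal X$ of finite nonempty lists of (time, class)
pairs. Let $B_1$ be the set of lists of length one, and let $\mathcal B$ be a
countable algebra generating the Borel sets of $\mathcal X$. Let $V_s$ be the
view of customer $0$ at time $s$ in the LCFS sharing system, with
$V_s=\partial\notin\mathcal X$ if that customer has left.

\emph{Step 1: for almost every $s>0$, the signed measure
$\EE_i[g;V_s\in\cdot\,]$ on $\mathcal X$ is zero.}
For a dyadic interval $J$ and $B\in\mathcal B$, let $\pi_{J,B}$ select the
oldest member whose age is in $J$ and whose view is in $B$. If there is no
such member, it selects the youngest one. Let $\xi^S_{J,B}(s)$ and
$\xi^W_{J,B}(s)$ be the indicators that customer $0$ is in the pool and is the
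selected member just before time $s$, in the sharing and random order systems
respectively. By the compensation (Mecke) formula for the ticks \cite{LP}, the
laws of $S$ and $W$ under this policy have densities
$\mu\EE_i\xi^S_{J,B}(s)$ and $\mu\EE_i\xi^W_{J,B}(s)$ on $(0,\infty)$. There
are countably many pairs $(J,B)$. So for almost every $s$,
\begin{equation}\label{eq:density}
\EE_i\,\xi^W_{J,B}(s)=c_i\,\EE_i\,\xi^S_{J,B}(s)\quad\text{for all $J$ and $B$.}
\end{equation}

Fix such an $s$, and let $J$ shrink to $s$ through dyadic intervals containing
$s$. Almost surely, none of the finitely many ticks in $(0,s]$ occurs at a
time $T_k+s$. The $T_k$ are distinct and do not accumulate. Hence, once $J$ is
short enough, no customer has age in $J$ at any of these ticks, and only
customer $0$ has age in $J$ at time $s$. Then every tick in $(0,s]$ acts as
under LCFS. Customer $0$, if still in the pool, is selected at time $s$ exactly
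when its view is in $B$ or it is the youngest member. In the random order
system it enters the pool exactly when $Q_0>0$. Thus, almost surely,
\[
\xi^S_{J,B}(s)\to\one\{V_s\in B\cup B_1\},\qquad
\xi^W_{J,B}(s)\to\one\{Q_0>0\}\one\{V_s\in B\cup B_1\}.
\]
By \eqref{eq:density}, $\EE_i[g;V_s\in B\cup B_1]=0$ for all
$B\in\mathcal B$. Under $\PP_i$, the only value that $V_s$ can take in $B_1$
is the list $((0,i))$. So the choice $B=\emptyset$ shows that the measure
vanishes on all subsets of $B_1$. It then vanishes on $\mathcal B$, and is
zero.

\emph{Step 2: undoing the ticks.}
Fix $s$ as in Step~1. For $0\le u\le s$, let $Z_u$ be the list of all pairs
$(T_k,C_k)$ with $0\le T_k\le s$, omitting those removed by LCFS up to time
$u$. Put $Z_u=\partial$ once customer $0$ has been removed. Then $Z_s=V_s$,
while $Z_0$ is the whole input on $[0,s]$. Define the finite signed measures
$\nu_u=\EE_i[g;Z_u\in\cdot\,]$ on $\mathcal X$.

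A tick at time $v$ deletes the last entry that arrived before $v$. So
$Z_{u+\delta}$ is a function of $Z_u$ and the ticks in $(u,u+\delta]$, and it
equals $Z_u$ if there are none. These ticks are independent of $(g,Z_u)$.
Therefore
\[
\nu_{u+\delta}=e^{-\mu\delta}\nu_u+(1-e^{-\mu\delta})\,\nu_u\mathcal K
\]
for a substochastic kernel $\mathcal K$ depending on $u$ and $\delta$. In
total variation norm,
\[
\|\nu_{u+\delta}\|\ge(2e^{-\mu\delta}-1)\,\|\nu_u\| .
\]
The factor is positive when $\mu\delta<\log2$. Since $\nu_s=0$, finitely many
steps give $\nu_0=0$, that is, $\EE_i[g\mid Z_0]=0$. As $s\to\infty$, the
$\sigma$-fields generated by $Z_0$ increase and generate $\FF_0$. The lemma
follows.
\end{proof}

We can now answer the question of \cite{AB} when the total stream is renewal.

\begin{corollary}\label{cor:renewal}
\begin{itemize}
\item[(i)] Suppose that $\tau_{-1}$ is independent of $\FF_0$. This holds if
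the $\tau_n$ are i.i.d.\ and the classes form any stationary ergodic sequence
independent of them. Let $\sigma$ be the root in $(0,1)$ of
$\sigma=\EE e^{-\mu(1-\sigma)\tau_0}$. Then
\[
\PP_i(W^\pi>t)=\sigma\,\PP_i(S^\pi>t)
\]
for all $\pi$, $i$ and $t\ge0$. In particular this holds for MPS$(\bar\alpha)$
and MROS$(\bar\alpha)$, for DPS and DROS, and for GPS and WFQ.
\item[(ii)] Conversely, suppose that the equivalence holds for every policy at
each $\mu$ in a set with an accumulation point in $(\Lambda,\infty)$. Then
$\tau_{-1}$ is independent of $\FF_0$. In particular, the total stream is
renewal.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $\sigma$ is the usual $GI/M/1$ root, and (b) is immediate. In (ii),
put $\theta=\mu(1-\sigma)$. By (b),
$\EE[e^{-\theta\tau_{-1}}\mid\FF_0]=\EE e^{-\theta\tau_{-1}}$ and
$1/\mu=\int_0^\infty e^{-\theta x}\PP(\tau_{-1}>x)\,dx$. The last relation
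defines a homeomorphism between $\mu\in(\Lambda,\infty)$ and
$\theta\in(0,\infty)$. So the conditional and unconditional Laplace transforms
of $\tau_{-1}$ agree almost surely on a countable set with an accumulation
point in $(0,\infty)$. By analyticity they agree everywhere.
\end{proof}

For Poisson arrivals $\sigma=\rho$, so (i) contains Theorem~1 of \cite{AB}.
For $N=1$ and equal shares, it is the renewal result of \cite{Borst}. The next
corollary gives bounds when (b) holds only approximately.

\begin{corollary}\label{cor:bounds}
Let $0<\sigma_-\le\sigma_+<1$, and suppose that almost surely
$\EE[e^{-\mu(1-\sigma_-)\tau_{-1}}\mid\FF_0]\ge\sigma_-$ and
$\EE[e^{-\mu(1-\sigma_+)\tau_{-1}}\mid\FF_0]\le\sigma_+$. Then for all $\pi$,
$i$ and $t\ge0$,
\[
\frac{\sigma_--\sigma_+^2}{1-\sigma_-}\le
\frac{\PP_i(W^\pi>t)}{\PP_i(S^\pi>t)}\le
\frac{\sigma_+-\sigma_-^2}{1-\sigma_+}.
\]
\end{corollary}

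\begin{proof}
By Lemma~\ref{lem:bounds}, $\PP(Q_k=0\mid\FF_k)\in[1-\sigma_+,1-\sigma_-]$ and
$\PP(Q_k=1\mid\FF_k)\in[\sigma_--\sigma_+^2,\sigma_+-\sigma_-^2]$. Apply
\eqref{eq:repr}.
\end{proof}

\begin{remark}
At a single service rate, the input need not be renewal. Take $\mu=2$ and
independent fair signs $\zeta_n=\pm1$. Define
$e^{-\tau_n}=\frac12+\frac18\zeta_n(2+\zeta_{n+1})$, and assign i.i.d.\
classes independently. The system is stable, since $\EE\tau_0\ge\log2>\frac12$
by Jensen's inequality, and (b) holds with $\sigma=\frac12$. However,
$\tau_{-1}$ determines $\zeta_0$, and so determines whether $\tau_0<\log2$.
\end{remark}

\section{Independent arrival streams and general service requirements}
\label{sec:streams}

We say that the classes arrive in \emph{independent streams} if the input is a
superposition of $N$ independent time-stationary simple point processes, one
for each class, seen from a typical arrival. Under $\PP_i$ the streams are
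still independent. Stream $i$ has its Palm law and the others have their
time-stationary laws \cite{BB}. We shall use two published results.
\begin{itemize}
\item \emph{Lau--Rao theorem} \cite{LauRao}. Let $U$ be a $\sigma$-finite
nonarithmetic measure on $(0,\infty)$. Let $v\ge0$ be locally integrable on
$[0,\infty)$ and not almost everywhere zero. If $v(a)=\int v(a+x)\,U(dx)$ for
all $a\ge0$, then $v(a)$ is almost everywhere a constant multiple of
$e^{-\eta a}$, where $\int e^{-\eta x}U(dx)=1$.
\item \emph{R\'enyi's theorem} \cite{Renyi}. A simple point process on
$\mathbb R$ that avoids each finite union $I$ of bounded intervals with
probability $e^{-\eta|I|}$ is Poisson with rate $\eta$.
\end{itemize}

\begin{theorem}\label{thm:streams}
Let $N\ge2$ classes arrive in independent streams, and fix any $\mu>\Lambda$.
The equivalence holds for every policy if and only if all the streams are
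Poisson.
\end{theorem}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor:renewal}. Conversely, assume (b).
Fix a class $k$, choose $i\ne k$, and put $\theta=\mu(1-\sigma)$ and
\[
\varphi(x)=\mu e^{-\theta x}\,
\PP_i(\text{no stream other than $k$ has a point in }[-x,0)).
\]
Let $G$ be an event of positive probability determined by stream $k$ on
$(0,\infty)$, and let
\[
v(a)=\PP_i(G\cap\{\text{stream $k$ has no point in }(-a,0]\}).
\]
This function is continuous, since a stationary stream has no fixed atoms. We
have $G\in\FF_0$ and
$1-e^{-\theta\tau_{-1}}=\theta\int_0^\infty e^{-\theta x}\one\{\tau_{-1}>x\}dx$.
So (b) and the independence of the streams give
$v(0)=\int_0^\infty\varphi(x)v(x)\,dx$.

The event defining $v(a)$ is determined by stream $k$ on $(-a,\infty)$. Since
that stream is stationary, we may apply the last identity to its translate by
$a$. This gives
\[
v(a)=\int_0^\infty\varphi(x)\,v(a+x)\,dx,\qquad a\ge0 .
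\]
By the Lau--Rao theorem, $v(a)=\PP_i(G)e^{-\eta a}$. Here $\eta$ is the unique
solution of $\int\varphi(x)e^{-\eta x}dx=1$, and so it does not depend on $G$.
By stationarity and induction on the number of intervals, stream $k$ avoids a
finite union $I$ of intervals with probability $e^{-\eta|I|}$. It is therefore
Poisson.
\end{proof}

Theorem~\ref{thm:streams} does not say which policy violates the equivalence.
We now fix an MPS policy and consider independent renewal streams. We assume
that their interarrival laws have densities $f_k$ near the origin and that,
for some $m\ge0$ and some $(d_1,\dots,d_N)\ne0$,
\begin{equation}\label{eq:regular}
f_k(x)=\lambda_ke^{-\lambda_kx}+d_kx^m+o(x^m)\quad\text{as }x\downarrow0,
\qquad k=1,\dots,N.
\end{equation}
This holds whenever the laws have densities that are real analytic on
$[0,\infty)$, as phase-type laws do, and are not all exponential. It also
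holds for deterministic streams, with $m=0$ and $d_k=-\lambda_k$. Let $H$ be
the matrix with $H_{ii}=0$ and $H_{ik}=1/(p_i+p_k)$ for $i\ne k$.

\begin{theorem}\label{thm:fixed}
Let $N\ge2$ classes arrive in independent renewal streams satisfying
\eqref{eq:regular}. Fix any $\bar\alpha$ and any positive weights. The set of
$\mu>\Lambda$ at which MPS$(\bar\alpha)$ and MROS$(\bar\alpha)$ satisfy
\eqref{eq:equiv} with $c_1=\dots=c_N$ is bounded and has no accumulation point
in $(\Lambda,\infty)$. If $H$ is nonsingular, the same is true without the
requirement that the $c_i$ be equal.
\end{theorem}

The matrix $H$ is nonsingular for $N=2$ and $N=3$, where its determinant is
$-H_{12}^2$ and $2H_{12}H_{13}H_{23}$. For every $N\ge2$ it is nonsingular at
equal weights, and hence at almost all weights.

\begin{proof}
By Lemma~\ref{lem:busy} below, both tails in \eqref{eq:equiv} and the
constants $c_i=\PP_i(W>0)$ are analytic in $\mu$. If the set had an
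accumulation point in $(\Lambda,\infty)$, it would be that whole interval. So
it suffices to show that it is bounded.

We let $\varepsilon=1/\mu\to0$ and use a light traffic expansion in the manner
of \cite{RS,Bl}, for which we give the error bounds directly. Put
$L=\varepsilon\log^2\mu$ and fix $i$. Below, $K$ denotes constants that do not
depend on $\mu$ or $n$.

\emph{Step 1: three functionals.} Let $\omega$ be the set of (time, class)
pairs of the customers other than $0$. Let $\PP^\omega$ denote probability
over the marked ticks when the input is $\omega\cup\{(0,i)\}$. This also makes
sense for finite $\omega$. Define
\begin{align*}
b(\omega)&=\PP^\omega(W>0),\\
s(\omega)&=\PP^\omega(S>0)-2e\,\PP^\omega(S>\varepsilon)
+e^2\,\PP^\omega(S>2\varepsilon),\\
w(\omega)&=\PP^\omega(W>0)-2e\,\PP^\omega(W>\varepsilon)
+e^2\,\PP^\omega(W>2\varepsilon).
\end{align*}
If \eqref{eq:equiv} holds, then $\Delta_i:=\EE_iw-\EE_ib\,\EE_is$ is zero.

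Suppose that customer $0$ enters a pool in which it can meet at most one other
customer, and let $q$ be the probability that the policy selects the other one
when both are present. Customer $0$ remains at time $\varepsilon y$ if there
has been no tick, or if there has been exactly one and it removed the other
customer. Multiplied by $e^y$, the probability of this is
\[
1,\qquad 1+qy,\qquad\text{or}\qquad 1+q(y-z)^+,
\]
according as the other customer is absent, is present at time $0$, or arrives
at time $\varepsilon z>0$. The second difference over $y=0,1,2$ is zero in the
first two cases. In the third it is $q\,h(z)$, where $h(z)=(1-|z-1|)^+$. If
the later customer has class $k$, we write $q=q_k$. For $k\ne i$ we have
$q_k=p_k/(p_i+p_k)$.

In the random order system, the first customer of a finite input never enters
the pool. We conclude that $b$ and $s$ on sets of at most one point, and $w$
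on sets of at most two points, vanish except for the following values, where
$x,z>0$:
\begin{equation}\label{eq:values}
\begin{gathered}
b(\{(-\varepsilon x,j)\})=e^{-x},\qquad
s(\{(\varepsilon z,k)\})=q_kh(z),\\
w(\{(-\varepsilon x,j),(\varepsilon z,k)\})=e^{-x}q_kh(z).
\end{gathered}
\end{equation}

\emph{Step 2: expansion.} Near the origin, stream $k$ has a bounded renewal
density $u_k=\sum_{n\ge1}f_k^{*n}$. Put
$\psi_k(x)=f_k(x)-\lambda_k(1-\int_0^xf_k)$, which is $d_kx^m+o(x^m)$ by
\eqref{eq:regular}. The renewal equation gives
$u_k-\lambda_k=\psi_k+f_k*(u_k-\lambda_k)$, so
$u_k-\lambda_k=\psi_k+u_k*\psi_k$. Hence
\begin{equation}\label{eq:u}
u_k(x)=\lambda_k+d_kx^m+o(x^m).
\end{equation}

Under $\PP_i$ and for small $L$, the $n$th factorial moment measure of
$\omega$ on $[-L,L]$ has a density $r_n$ that is a product of $n$ factors. A
class $k\ne i$ contributes $\lambda_k$ for its first point and
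$u_k(\text{gap})$ for each gap between its successive points. Class~$i$
contributes $u_i(\text{gap})$ for each gap, after the origin has been added to
its points. We mark by a star the quantities for Poisson streams with the same
rates. By \eqref{eq:u}, $r_n\le K^n$ and $|r_n-r_n^*|\le K^nL^m$.

For $\phi\in\{b,s,w\}$ and finite $\omega$, M\"obius inversion gives
$\phi(\omega)=\sum_{\chi\subset\omega}\tilde\phi(\chi)$, where
$\tilde\phi(\chi)=\sum_{\chi'\subset\chi}(-1)^{|\chi\setminus\chi'|}\phi(\chi')$.
Note that $|\tilde\phi(\chi)|\le K2^{|\chi|}$. Put
$\phi_n=\frac1{n!}\int\tilde\phi\,r_n$, where we integrate over $n$ times in
$[-L,L]$ and sum over their classes. For $n\ge1$,
\begin{equation}\label{eq:terms}
|\phi_n|+|\phi_n^*|\le(KL)^n,\qquad|\phi_n-\phi_n^*|\le(KL)^nL^m .
\end{equation}
Customers arriving after $L\ge2\varepsilon$ do not affect $\phi$. By
Lemma~\ref{lem:busy}, deleting those who arrive before $-L$ changes
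$\EE_i\phi$ by $O(e^{-\gamma\log^2\mu})$. Therefore
\begin{equation}\label{eq:expansion}
\EE_i\phi=\sum_{n\ge0}\phi_n+O(\varepsilon^{m+3}),
\end{equation}
and likewise for the Poisson streams.

\emph{Step 3: leading terms.} By Step~1, $b_0=s_0=w_0=w_1=0$. Thus
\[
\Delta_i=w_2-b_1s_1+\mathcal R+O(\varepsilon^{m+3}),\qquad
\mathcal R=\sum_{n\ge3}w_n-\sum_{n+n'\ge3}b_ns_{n'} .
\]
For two points on opposite sides of the origin, $r_2$ is the product of the
two values of $r_1$, unless both points belong to the same class $k\ne i$. So
\eqref{eq:values} gives
\[
w_2-b_1s_1=\varepsilon^2\sum_{k\ne i}q_k\lambda_k
\int_0^{L/\varepsilon}\!\!\int_0^2e^{-x}h(z)
\bigl(u_k(\varepsilon(x+z))-\lambda_k\bigr)\,dz\,dx .
\]
For Poisson streams this expression is zero, and $\Delta_i^*=0$ by
Corollary~\ref{cor:renewal}. Hence $\mathcal R^*=O(\varepsilon^{m+3})$. By
\eqref{eq:terms}, $\mathcal R-\mathcal R^*=O(L^{m+3})=o(\varepsilon^{m+2})$.
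Now \eqref{eq:u} and dominated convergence give
\[
\varepsilon^{-m-2}\Delta_i\longrightarrow
\sum_{k\ne i}\frac{p_k\lambda_kd_k}{p_i+p_k}
\int_0^\infty\!\!\int_0^2e^{-x}h(z)(x+z)^m\,dz\,dx .
\]
The integral is positive. If \eqref{eq:equiv} holds along a sequence
$\mu\to\infty$, then
\begin{equation}\label{eq:linear}
\sum_kH_{ik}\,p_k\lambda_kd_k=0,\qquad i=1,\dots,N.
\end{equation}
This is impossible when $H$ is nonsingular.

Finally, $b_1-b_1^*=\varepsilon\int_0^{L/\varepsilon}e^{-x}
(u_i(\varepsilon x)-\lambda_i)\,dx$, and the delay probability for Poisson
streams is $\rho$. By \eqref{eq:u}--\eqref{eq:expansion},
\[
c_i=\EE_ib=\rho+\Gamma(m+1)\,d_i\,\varepsilon^{m+1}+o(\varepsilon^{m+1}).
\]
If the $c_i$ are equal along the sequence, then the $d_i$ are equal, and hence
all nonzero with the same sign. This contradicts \eqref{eq:linear} for every
choice of weights.
\end{proof}

\begin{lemma}\label{lem:busy}
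Let the classes arrive in independent renewal streams, and fix a policy.
\begin{itemize}
\item[(i)] For each $\mu_0>\Lambda$ there are $K,\gamma>0$ with the following
property. For $\mu\ge\mu_0$ and $L\ge0$, deleting the customers who arrive
before $-L$ changes $(S,W)$ with $\PP_i$-probability at most
$Ke^{-\gamma\mu L}$.
\item[(ii)] For each $t\ge0$, $\PP_i(S>t)$ and $\PP_i(W>t)$ are real analytic
in $\mu\in(\Lambda,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $L>0$. Deleting customers cannot increase the queue length.
So if the original system is empty at some time in $[-L,0)$, the original and
truncated systems agree from then on. Otherwise, for some $n\ge1$, we have
$T_{-n}\le-L$ and there are fewer than $n$ ticks in $(T_{-n},0)$.

Choose $\Lambda<\Lambda'<\mu_0$ and put $\kappa=\Lambda'/\mu_0<1$. If
$n\le\kappa\mu L$, there are fewer than $\kappa\mu L$ ticks in $(-L,0)$. This
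has probability exponentially small in $\mu L$. For any larger $n$, one of two
events occurs. The first is that $(-n/\Lambda',0)$ contains fewer than $n$
ticks, although their mean number is at least $n/\kappa$. The second is that
this interval contains at least $n$ arrivals. In that case, for some $k$, the
last $\lceil n\lambda_k/\Lambda\rceil-1$ gaps between points of stream $k$ in
$(-\infty,0)$ sum to less than $n/\Lambda'$, although their sum has mean
$n/\Lambda+O(1)$. Both events have probability exponentially small in $n$, by
Chernoff's bound for the lower tail of a sum of nonnegative i.i.d.\ variables.
Summing over $n>\kappa\mu L$ proves (i).

(ii) Let $I_l$ be the indicator of $\{S>t\}$, or of $\{W>t\}$, after deleting
the customers who arrive before $-l$, and put $I_{-1}=0$. The difference
$I_l-I_{l-1}$ involves only the ticks in $[-l,t]$. Let $M_l$ be their number.
Fix $\mu_0>\Lambda$ and take all expectations with ticks of rate $\mu_0$. By
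(i) and a change of measure, the required probability at rate $\mu>\Lambda$ is
\[
\sum_{l\ge0}\EE_i\bigl[(I_l-I_{l-1})Y_l\bigr],\qquad
Y_l=(\mu/\mu_0)^{M_l}e^{-(\mu-\mu_0)(l+t)} .
\]
Each term is an entire function of $\mu$. For complex $\mu$,
$\EE_i|Y_l|^2=\exp((l+t)|\mu-\mu_0|^2/\mu_0)$, while $\PP_i(I_l\ne I_{l-1})$
decays exponentially in $l$ by (i). By the Cauchy--Schwarz inequality, the
series converges uniformly in a complex neighbourhood of $\mu_0$.
\end{proof}

It is remarked in \cite{AB} that the equivalence can fail when the classes
have different service requirements. For renewal arrivals, the Lau--Rao
theorem makes this precise.

\begin{proposition}\label{prop:service}
Let the $\tau_n$ be i.i.d.\ and nonarithmetic, and let the classes be i.i.d.\
and independent of them. Given the input, let the service requirements be
independent, with an arbitrary law $B_i$ on $(0,\infty)$ for Class~$i$. Assume
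that the load is below one and that $c=\PP(W>0)>0$ under FCFS. If
\eqref{eq:equiv} holds for FCFS, then all the $B_i$ are the same exponential
law.
\end{proposition}

\begin{proof}
Under FCFS, $W$ is independent of the class and the requirement of customer
$0$. So $c_i=c$, and in Laplace transforms \eqref{eq:equiv} reads
$\hat W=1-c+c\hat W\hat B_i$. Also, $W$ is distributed as the maximum of the
random walk $Y_n$, $Y_0=0$, whose steps are service requirements minus
interarrival times. Hence $\hat W=(1-c)/(1-\hat G)$, where $G$ is the
defective law of the first strict ascending ladder height \cite{Asmussen}.
Thus $G=cB_i$ for every $i$, and the $B_i$ equal a common law $B$.

Decomposing at the ladder epoch gives
$cB(x,\infty)=\int B(x+y,\infty)\,U(dy)$ for $x\ge0$, where
\[
U(dy)=\sum_{n\ge0}\PP(Y_1,\dots,Y_n\le0,\ \tau-Y_n\in dy)
\]
and $\tau$ is an independent interarrival time. The measure $U$ is locally
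finite because the walk is transient. It is nonarithmetic because it dominates
the law of $\tau$. The Lau--Rao theorem, right continuity and
$B(0,\infty)=1$ now give $B(x,\infty)=e^{-\eta x}$.
\end{proof}

\section{Discussion}

For exponential service with a common rate, we have characterized the stable
stationary inputs without batches under which sharing and random order service
are equivalent for all policies based on classes and ages. A renewal total
stream with independently assigned classes has this property, with the
$GI/M/1$ root $\sigma$ in place of $\rho$. With two or more independent
streams, only the Poisson model of \cite{AB} has it.

The converse statements in Theorems~\ref{thm:main} and~\ref{thm:streams} use
policies that depend on ages. For a single MPS policy, our converse
(Theorem~\ref{thm:fixed}) is limited to renewal streams satisfying
\eqref{eq:regular}, and it allows a discrete set of exceptional service rates.
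We do not know whether such rates occur, or whether \eqref{eq:regular} can be
replaced by the assumption that some stream is not Poisson.

\end{document}
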